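\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathscr X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dett}{\operatorname{det}_2}
\allowdisplaybreaks

\begin{document}
\title[Graphon Hawkes Processes: Distance to Criticality]{Graphon Hawkes Processes: Minimax Estimation of the Distance to Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectral radius $\rho$ of the graphon decides whether a graphon Hawkes process is stable, and $1-\rho$ is its distance to criticality. We determine how accurately $\rho$ can be estimated from one trajectory of length $T$ when the baseline intensity, the graphon and the excitation kernel are all unknown. The answer depends on the integer $K=\lfloor C_W/\underline\rho\rfloor$, where $C_W$ bounds the graphon from above, $\underline\rho$ bounds $\rho$ from below, and the ratio is not itself an integer. Over bounded measurable graphons, the minimax risk is $T^{-1/(4K-2)}\exp(\Theta(\log T/\log\log T))$, and this rate is attained from the event times alone. Over graphons whose Haar expansions converge at a given polynomial rate, however slow, the risk has exact order $T^{-1/(2K)}$. In particular, there is no elbow in the smoothness. For graphons bounded away from zero, both upper bounds hold with $K=1$.
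\end{abstract}
\maketitle

\section{Introduction}

In many applications of self-exciting point processes, the first question is how close the system is to instability. For a univariate Hawkes process (\cite{Hawkes,HO}), this is measured by the branching ratio, which has been estimated for financial markets (\cite{HB}) and, in related branching models, for neuronal activity (\cite{WP}). When events carry locations, the branching ratio is replaced by the spectral radius of the interaction operator.

We work with the graphon Hawkes process of Baars, Laeven and Mandjes \cite{BLM24}. We observe the events $(t_i,x_i)\in[0,T]\times\X$ of a point process $N$ with conditional intensity density
\begin{equation}\label{model}
\lambda(t,x)=\nu(x)+\sum_{t_i<t}W(x,x_i)h(t-t_i).
\end{equation}
If $h$ is normalized to be a probability density, the stability condition is $\rho<1$, where $\rho$ is the spectral radius of the integral operator with kernel $W$. In \cite{BLM26}, the same authors estimate $(\nu,W,h)$ by penalized least squares. They assume stability, and they assume that $M$ spatial basis functions leave a squared error of order $M^{-4}$ or less. We ask how well the margin in the first assumption can be learned from data, and whether anything like the second assumption is needed to do so.

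There are three obstacles. First, a measurable graphon may vary on scales that no sample resolves, and this variation affects $\rho$. Second, $h$ is unknown, so that children cannot readily be told from later descendants. Third, $\rho$ is not a smooth function of $W$ when several parts of the network are almost equally close to criticality.

Existing results do not cover this situation. The closest one is due to Herrera-Mar\'in \cite{HM}, who finds minimax rates for the branching ratio of a univariate process. There the difficulty comes from long memory and not from a network. Delattre and Fournier \cite{DF} estimate the edge density of a Hawkes process on an Erd\H os--R\'enyi graph, and \cite{BMW,HMW} fit parametric branching models to aggregate counts. To our knowledge, no minimax rate for $\rho$ was known over a nonparametric class of graphons.

Our contributions are as follows. In Section~\ref{setup}, we fix the model class and show that at most $K=\lfloor C_W/\underline\rho\rfloor$ eigenvalues of $W$ can have modulus close to $\rho$. Section~\ref{times} treats arbitrary bounded graphons. The minimax rate is $T^{-1/(4K-2)}$ times a factor $\exp(\Theta(\log T/\log\log T))$, which we show to be unavoidable. Section~\ref{smooth} shows that any polynomial approximation rate for $W$ improves the rate to $T^{-1/(2K)}$, and that a faster approximation rate brings no further gain. Thus, as $\underline\rho/C_W$ decreases through $1/2,1/3,\ldots$, the exponent steps through $1/2,1/6,1/10,\ldots$ in the first case and through $1/2,1/4,1/6,\ldots$ in the second. Section~\ref{conclusion} lists what remains open.

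Several ingredients are borrowed. Regeneration of Hawkes processes with bounded memory, and its link with the $M/G/\infty$ queue, come from \cite{CGMT}; see \cite{SRR} for a statistical use. The exponent $1/(4K-2)$, and the moment matching behind it, are known for mixtures with $K$ components (\cite{HK,WY}). Extrapolating an analytic function by a polynomial whose degree is tuned to the noise is also standard (\cite{DT}). What is new is that boundedness of the graphon alone reduces the infinite-dimensional problem to one with $K$ components, together with the cost of this reduction in both regimes.

\subsection*{Conventions}
We write $[k]=\{1,\ldots,k\}$ and $\ell_T=\log T/\log\log T$. The horizon $T$ is always taken sufficiently large. The letters $c,C$ denote positive constants that depend only on the constants in the assumptions and may change from line to line. We write $\langle f_1,f_2\rangle=\int_\X f_1f_2$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

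\subsection*{Appendices}
Appendix A contains the auxiliary results on determinants and regeneration. Appendix B contains the remaining proofs.

\section{Setup and main assumptions}\label{setup}

Let $\X=[0,1]^d$ with Lebesgue measure, and let $N$ follow \eqref{model} from an empty history. We write $W$ also for the operator $Wf(x)=\int W(x,y)f(y)\dd y$, and $A$ for its transpose, $Af(y)=\int f(x)W(x,y)\dd x$. The spectral radius $\rho$ of $W$ is the same on $L^1$, $L^2$ and $L^\infty$; see \eqref{kernelbound} below. If positive, it is an eigenvalue, by the Krein--Rutman theorem.

Fix constants $0<\underline\nu<\overline\nu$, $0<\underline\rho<\overline\rho<1$, $C_W>\underline\rho$, $b>0$ and $C_h\geq1/b$.

\begin{assumption}\label{ass1}
The measurable functions $\theta=(\nu,W,h)$ are such that
\begin{enumerate}[label=(\roman*)]
\item $\underline\nu\leq\nu\leq\overline\nu$;
\item $0\leq W\leq C_W$;
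\item $h$ is a probability density on $[0,b]$ with $h\leq C_h$;
\item $\underline\rho\leq\rho\leq\overline\rho$.
\end{enumerate}
\end{assumption}

Apart from the lower bound on $\rho$, these are uniform versions of conditions in \cite[Assumption 2]{BLM26}. We do not need the row-sum condition $\sup_x\int W(x,y)\dd y<1$ imposed there, although all graphons in our lower bounds satisfy it. No continuity, symmetry, irreducibility or sparsity is required.

Let $\mathcal C$ be the class defined by Assumption~\ref{ass1}. For $\mathcal C'\subset\mathcal C$, the minimax risk is
\[
\mathcal R_T(\mathcal C')=\inf_{\hat\rho}\sup_{\theta\in\mathcal C'}\E_\theta|\hat\rho-\rho|,
\]
where $\hat\rho$ may use the times and locations of all events in $[0,T]$. Throughout, we put
\[
K=\lfloor C_W/\underline\rho\rfloor,\qquad R=1/\underline\rho .
\]

Let $\xi_1,\xi_2,\ldots$ be the nonzero eigenvalues of $W$, counted with algebraic multiplicity, ordered by decreasing modulus, and padded with zeros if necessary. Define
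\[
D(z)=\prod_{j}(1-z\xi_j)e^{z\xi_j},\qquad m_n=\langle1,W^n\nu\rangle,\qquad F(z)=\sum_{n\geq0}m_nz^n=\langle1,(I-zW)^{-1}\nu\rangle .
\]
Here $D$ is the Carleman determinant of $I-zW$, and $m_n$ is the long-run rate of events of generation $n$. The following lemma explains the role of $K$.

\begin{lemma}\label{spectral}
Grant Assumption~\ref{ass1}. Then
\begin{enumerate}[label=(\roman*)]
\item $\sum_j|\xi_j|^2\leq C_W\rho$, so that $|\xi_{K+1}|\leq\vartheta\rho$, where $\vartheta^2=C_W/((K+1)\underline\rho)<1$;
\item $|D(z)|\geq c\prod_{j\in[K]}|1-z\xi_j|$ for $|z|\leq1/\rho$;
\item $\|(I-zW)^{-1}\|_{L^2\to L^2}\leq C(1-|z|\rho)^{-K}$ for $|z|<1/\rho$;
\item $c\rho^n\leq m_n\leq C(n+1)^K\rho^n$ for $n\geq0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix B. Part (i) is Schur's inequality applied after a diagonal change of basis.

Our estimators use a decomposition of the trajectory. A \emph{burst} is a maximal run of events whose successive time gaps are at most $b$. We cut the time axis $b$ units after the last event of each burst, and call the pieces \emph{cycles}. By Lemma~\ref{cycles} in Appendix A, the cycles are i.i.d.\ and their lengths have uniformly bounded second moments. By Chebyshev's inequality, there is thus $c_0>0$ such that the first $n_T=\lfloor c_0T\rfloor$ cycles are complete at time $T$ with probability at least $1-C/T$. If they are not, our estimators return $\underline\rho$. This adds at most $C/T$ to the risk, so we treat these cycles as observed.

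\section{Estimation from event times}\label{times}

In this section, nothing is assumed about $W$ beyond Assumption~\ref{ass1}. Let $g(s)=\int_0^be^{-st}h(t)\dd t$. Since $h\leq C_h$, the mean of $h$ is at least $1/(2C_h)$, and hence
\begin{equation}\label{slope}
-g'(s)\geq e^{-2b}/(2C_h),\qquad s\in[1,2].
\end{equation}
Our starting point is that two transforms can be estimated at the parametric rate. The first is read off from bursts with one or two events, and the second from the mean activity that follows a silence. The proof is in Appendix A.

\begin{proposition}\label{transforms}
Grant Assumption~\ref{ass1}. There are continuous random functions $\hat g,\hat\psi$ on $[1,2]$, computed from the event times of the first $n_T$ cycles, such that
\[
\E\sup_{s\in[1,2]}|\hat g(s)-g(s)|^2+\E\sup_{s\in[1,2]}|\hat\psi(s)-F(g(s))|^2\leq C/T .
\]
\end{proposition}

Thus we know $F$ approximately on a subinterval of $(0,1)$, and we must locate its first pole $1/\rho>1$. Our first main theorem gives the cost of this extrapolation. It also shows that no other method does better, even with access to the locations. Its proof is in Appendix B.

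\begin{theorem}[Bounded graphons]\label{thm1}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item There is an estimator $\hat\rho$, depending on the event times only, such that
\[
\sup_{\theta\in\mathcal C}\E_\theta|\hat\rho-\rho|\leq T^{-1/(4K-2)}\exp(C\ell_T).
\]
\item If $C_W/\underline\rho$ is not an integer, then
\[
\mathcal R_T(\mathcal C)\geq T^{-1/(4K-2)}\exp(c\ell_T).
\]
This remains true if $h$ is known and $W$ is required to be a symmetric step function.
\end{enumerate}
\end{theorem}

\begin{remark}
An isolated community with branching ratio $\underline\rho$ occupies measure at least $\underline\rho/C_W$, so there is room for $K$ of them. When they are nearly tied, they produce the exponent in Theorem~\ref{thm1}. The remaining space can hold many small communities, which mask the effect of the large ones on small clusters. They produce the factor $\exp(c\ell_T)$, which exceeds every power of $\log T$. Letting $\underline\rho\downarrow0$ shows that no polynomial rate holds uniformly without a lower bound on $\rho$.
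\end{remark}

\section{Estimation under an approximation condition}\label{smooth}

We now let the locations be informative. For $M\in\{1,2^d,2^{2d},\ldots\}$, divide $\X$ into $M$ dyadic cubes $I_1,\ldots,I_M$. Let $W_M$ be obtained by averaging $W$ over each $I_k\times I_l$. This is the truncated Haar expansion of $W$. Fix $\alpha>0$ and $C_A>0$.

\begin{assumption}\label{ass2}
For every such $M$, it holds that $\|W-W_M\|_{L^2(\X^2)}\leq C_AM^{-\alpha}$.
\end{assumption}

A graphon that is H\"older continuous with exponent $\beta\leq1$ satisfies this with $\alpha=\beta/d$. The functions $\nu$ and $h$ remain merely measurable. Let $\mathcal C_\alpha$ be the class defined by Assumptions~\ref{ass1} and~\ref{ass2}. Our second main theorem is also proved in Appendix B.

\begin{theorem}[Approximable graphons]\label{thm2}
Let $\alpha>0$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item It holds that $\mathcal R_T(\mathcal C_\alpha)\leq CT^{-1/(2K)}$.
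\item If $C_W/\underline\rho$ is not an integer and $C_A$ is sufficiently large, then $\mathcal R_T(\mathcal C_\alpha)\geq cT^{-1/(2K)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $K=1$, one might have expected the parametric rate only when $\alpha\geq1/4$, as for quadratic functionals (\cite{BR}). Indeed, let $W(x,y)=r(1+\epsilon\chi(x))(1+\epsilon\chi(y))$ with $\epsilon\asymp M^{-\alpha}$, where $\chi=\pm1$ has mean zero on each $I_k$ and is constant on the cubes of the next level. Then $W$ has spectral radius $r(1+\epsilon^2)$, whereas $W_M$ has spectral radius $r$. Even with $M\asymp T$ cubes, truncation therefore causes a bias of order $T^{-2\alpha}$. Our estimator uses at most $T^{1/4}$ cubes. Unresolved spatial structure changes the temporal response between these cubes, and the estimator measures this change and corrects for it.
\end{remark}

\begin{remark}
The upper bounds use $K$ only through the inequality $|\xi_{K+1}|\leq\vartheta\rho$. If $W\geq c_W>0$, then $\rho$ is a simple eigenvalue and $|\xi_2|\leq\rho\,(C_W-c_W)/(C_W+c_W)$ by Hopf's inequality \cite{Hopf}. On this subclass, whatever the value of $C_W/\underline\rho$, the risk is therefore at most $T^{-1/2}\exp(C\ell_T)$ from event times alone, and at most $CT^{-1/2}$ under Assumption~\ref{ass2}.
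\end{remark}

\section{Concluding remarks}\label{conclusion}

The distance to criticality of a graphon Hawkes process can be estimated at a polynomial rate without estimating the graphon. The exponent is set by the number of communities that can compete for the largest branching ratio. Some questions remain.
\begin{itemize}
\item We have not matched the constants multiplying $\ell_T$ in Theorem~\ref{thm1}. When $C_W/\underline\rho$ is an integer, the upper bounds hold but we have not proved matching lower bounds.
\item The last step of both estimators is a minimum-distance fit over the model class. We make no claim about its computational cost.
\item Silences of length $b$ are rare when $b\overline\nu$ is large, and our constants deteriorate accordingly. High-frequency data call for a method that avoids regeneration. Such a method might also cover kernels with unbounded support.
\end{itemize}

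\section*{Appendix A: Regeneration and auxiliary technical results}

\subsection*{Carleman determinants}
For a Hilbert--Schmidt operator $H$ with nonzero eigenvalues $\xi_j(H)$, put $\dett(I-H)=\prod_j(1-\xi_j(H))e^{\xi_j(H)}$. We use the following classical facts; see \cite[Chapters 1 and 9]{Simon} and \cite[Section XI.6]{DS}.
\begin{enumerate}[label=(D\arabic*)]
\item $\sum_j|\xi_j(H)|^2\leq\|H\|_\HS^2$ (Schur), and $|\dett(I-H)|\leq\exp(\|H\|_\HS^2/2)$.
\item The function $\dett(I-zH)$ is entire. Moreover, $\dett(I-zH)(I-zH)^{-1}$ extends to an entire operator-valued function of norm at most $\exp((1+|z|^2\|H\|_\HS^2)/2)$ (Carleman).
\item $\dett((I-H_1)(I-H_2))=\dett(I-H_1)\dett(I-H_2)\exp(-\operatorname{tr}H_1H_2)$.
\end{enumerate}
Note that $D(z)=\dett(I-zW)=\dett(I-zA)$ and $\|W\|_\HS\leq C_W$.

\subsection*{Cycles}
We use the cluster representation \cite[Definition 3]{BLM24}. Immigrants form a Poisson process of intensity $\nu(x)\dd t\dd x$. Each event $(t',y)$ independently has a Poisson process of children, of intensity $W(x,y)h(t-t')\dd t\dd x$.

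Put $\nu_*=\int\nu$, and let $(S,X)$ be the first event of $N$. Then $S$ is exponential with rate $\nu_*$, and $X$ is independent of $S$ with density $\nu/\nu_*$. Let $L$ be the length of the first cycle, let $U=L-S$, and write $\E_y=\E[\,\cdot\mid X=y]$. For bounded real $f$, set
\[
B_s(f)=\sum_{t_i<L}e^{-s(t_i-S)}f(x_i),\qquad \zeta_s(f)=s^{-1}\langle f,(I-g(s)W)^{-1}\nu\rangle .
\]

\begin{lemma}\label{cycles}
Grant Assumption~\ref{ass1}.
\begin{enumerate}[label=(\roman*)]
\item The cycles are i.i.d., $\E L^2\leq C$, and $\sup_t\E[N([t-b,t]\times\X)^2]\leq C$.
\item For $s\geq1/2$ and $y\in\X$, it holds that $\E_y(B_s(f)-f(y))^2\leq C\|f\|_{L^2}^2$.
\item For $s>0$,
\begin{align}
\zeta_s(f)&=\frac{\E[e^{-sS}B_s(f)]}{1-\E e^{-sL}},\label{id1}\\
((I-g(s)A)^{-1}f)(y)&=\E_yB_s(f)-(1-\E_ye^{-sU})\,\zeta_s(f).\label{id2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Cluster sizes}. Since $(I-A)^{-1}=I+A(I-A)^{-1}$ and $\|A\|_{L^2\to L^\infty}\leq C_W$, Lemma~\ref{spectral}(iii) gives $\|(I-A)^{-1}\|_{L^\infty\to L^\infty}\leq C$. Let $u_1(y),u_2(y)$ be the first two moments of the size of a cluster rooted at $y$. Truncating the number of generations shows that they are the minimal nonnegative solutions of $u_1=1+Au_1$ and $u_2=u_1^2+Au_2$. Hence $u_2\leq C$. By the moment formulas for Poisson sums, $N([t-b,t]\times\X)$ has mean at most $b\langle\nu,u_1\rangle$ and variance at most $b\langle\nu,u_2\rangle$.

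\emph{Step 2: Cycle lengths}. The time $L$ is a stopping time after which no earlier event contributes to \eqref{model}. So the process restarts at $L$ from an empty history. It remains to bound the moments of $L$, which will also show that $L<\infty$ a.s.

Let $p(t)$ be the probability that $(t-b,t]$ contains no event. Since a child is born within time $b$ of its parent, this happens exactly when no cluster started by time $t$ has an event after $t-b$. Let $\sigma$ be $b$ plus the duration of a typical cluster. It is at most $b$ times the cluster size, so $\E\sigma^2\leq C$. We obtain
\[
p(t)=\exp(-\nu_*\E[\sigma\wedge t])=p_\infty+r(t),\qquad p_\infty=e^{-\nu_*\E\sigma}\geq c,\qquad0\leq r(t)\leq\nu_*\E(\sigma-t)^+.
\]
In particular, $\int_0^\infty r\leq C$. Taking Laplace transforms in the renewal equation $p(t)=e^{-\nu_*t}+\E[p(t-L);L\leq t]$ gives
\[
\int_0^\infty e^{-st}\PP(L>t)\dd t=\frac{1-\E e^{-sL}}s=\frac1{(\nu_*+s)\big(p_\infty+s\int_0^\infty e^{-st}r(t)\dd t\big)} .
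\]
The right-hand side is $1/(\nu_*p_\infty)+O(s)$ as $s\downarrow0$, uniformly over $\mathcal C$. Monotone convergence yields first $\E L=1/(\nu_*p_\infty)$ and then, from the difference quotient at $0$, $\E L^2\leq C$. This proves (i).

\emph{Step 3: Proof of (ii)}. Condition on $X=y$ and move the time origin to $S$. The process is then the superposition of a cluster rooted at $(0,y)$ and an independent copy of $N$. By Step 1, $Y=\sum_{t_i\geq0}e^{-t_i/2}$ satisfies $\E_yY^2\leq C$. By \eqref{model},
\[
\int_0^\infty e^{-t/2}\sup_x\lambda(t,x)\dd t\leq2\overline\nu+C_WY .
\]
Now $|B_s(f)-f(y)|\leq\sum_{t_i>0}e^{-t_i/2}|f(x_i)|$. We split this sum into its compensator and a martingale. The compensator is at most $\|f\|_{L^1}(2\overline\nu+C_WY)$. The martingale has second moment $\E_y\iint e^{-t}f(x)^2\lambda(t,x)\dd t\dd x\leq C\|f\|_{L^2}^2$. This proves (ii).

\emph{Step 4: Proof of (iii)}. Generation $n$ of a cluster rooted at $(0,y)$ contributes $g(s)^nA^nf(y)$ to the mean of $\sum_ie^{-st_i}f(x_i)$. Integrating over the immigrants shows that this sum, taken over all events of $N$, has mean $\zeta_s(f)$. Splitting the sum at $L$ gives \eqref{id1}. Next, consider $\E_y\sum_ie^{-s(t_i-S)}f(x_i)$. By the superposition in Step 3, it equals $((I-g(s)A)^{-1}f)(y)+\zeta_s(f)$. By splitting at $L$, it also equals $\E_yB_s(f)+\E_y[e^{-sU}]\zeta_s(f)$. This gives \eqref{id2}.
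\end{proof}

\begin{proof}[Proof of Proposition~\ref{transforms}]
On a fixed compact interval, $\sup|f|^2\leq C\int(f^2+f'^2)$. Hence, if a random $C^1$ function and its derivative have bounded second moments, the mean of $n_T$ independent copies has a supremum error with second moment at most $C/T$.

\emph{Step 1: The function $F\circ g$}. By \eqref{id1},
\[
F(g(s))=s\,\E[e^{-sS}B_s(1)]/(1-\E e^{-sL}).
\]
Define $\hat\psi$ by replacing both expectations by means over cycles. Since $L\geq b$, both the true and the estimated denominator are at least $1-e^{-b}$. On $[1,2]$, the function $e^{-sL}$ and its derivative are bounded. The function $e^{-sS}B_s(1)$ and its derivative are bounded by $B_{1/2}(1)$, which has bounded second moment by Lemma~\ref{cycles}(ii). The bound for $\hat\psi$ follows.

\emph{Step 2: The function $g$}. Put $w=A1$, $\kappa=\nu_*e^{\nu_*b}$, and
\[
a_1=\int e^{-w(y)}\nu(y)\dd y,\qquad a_2=\iint e^{-w(x)}W(x,y)e^{-w(y)}\nu(y)\dd x\dd y .
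\]
By Lemma~\ref{spectral}(iv), $a_2\geq e^{-2C_W}m_1\geq c_1$ for a constant $c_1>0$. A burst consists of one event with probability $\pi_1=a_1/\kappa$. Given $X=y$, the density for it to have exactly one further event, at lag $t\leq b$ and location $x$, is
\[
(\nu(x)+W(x,y)h(t))\exp(-\nu_*(t+b)-w(y)-w(x)).
\]
So the lag $V$ in bursts with two events has the defective density $\kappa^{-1}e^{-\nu_*t}(a_1^2+a_2h(t))$ on $[0,b]$. With $\pi_2(u)=\E[e^{uV};\text{two events}]$, it follows that
\[
\varphi(s):=\kappa\,\pi_2(\nu_*-s)-\kappa^2\pi_1^2\int_0^be^{-st}\dd t=a_2g(s).
\]
Estimate $\pi_1$ and $\pi_2$ by sample means. Estimate $\nu_*$ by the reciprocal of the sample mean of $S$, projected onto $[\underline\nu,\overline\nu]$. The functions $e^{uV}$, $|u|\leq\overline\nu+2$, are uniformly bounded and Lipschitz in $u$. Hence the plug-in estimator satisfies $\E\sup_{[0,2]}|\hat\varphi-\varphi|^2\leq C/T$. Since $\varphi(0)=a_2$, the estimator $\hat g=\hat\varphi/\max\{\hat\varphi(0),c_1\}$ has the required property.
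\end{proof}

\section*{Appendix B: Relegated proofs of Sections~\ref{setup}--\ref{smooth}}

\begin{proof}[Proof of Lemma~\ref{spectral}]
The kernel of $W^{n+2}$ is bounded by $C_W^2\langle1,W^n1\rangle$. Hence, for $p,q\in\{1,2,\infty\}$,
\begin{equation}\label{kernelbound}
\|W^{n+2}\|_{L^p\to L^p}\leq C_W^2\langle1,W^n1\rangle\leq C_W^2\|W^n\|_{L^q\to L^q}.
\end{equation}
By Gelfand's formula, the three spectral radii agree. Also $\rho^{n+2}\leq C_W^2m_n/\underline\nu$, which gives the lower bound in (iv).

For (i), take $r>\rho$ and let $v=\sum_{n\geq0}r^{-n}W^n1$. Then $v$ is bounded, $v\geq1$ and $Wv\leq rv$. The kernel $v(x)^{-1/2}W(x,y)v(y)^{1/2}$ defines an operator similar to $W$. By (D1),
\[
\sum_j|\xi_j|^2\leq\iint W(x,y)^2\frac{v(y)}{v(x)}\dd x\dd y\leq C_W\int\frac{Wv(x)}{v(x)}\dd x\leq C_Wr .
\]
Let $r\downarrow\rho$. It follows that $|\xi_{K+1}|^2\leq C_W\rho/(K+1)\leq\vartheta^2\rho^2$.

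For (ii), let $|z|\leq1/\rho$. For $j\leq K$, we have $|e^{z\xi_j}|\geq e^{-1}$. For $j>K$, we have $|z\xi_j|\leq\vartheta$, and so $|(1-z\xi_j)e^{z\xi_j}|\geq\exp(-|z\xi_j|^2/(1-\vartheta))$. Since $\sum_j|z\xi_j|^2\leq C_W/\underline\rho$, part (ii) follows.

Part (iii) follows from (ii) and (D2). For $n\geq2$, the upper bound in (iv) is Cauchy's estimate for $F$ on the circle $|z|=(1-1/n)/\rho$. For $n\leq1$, it is trivial.
\end{proof}

Both upper bounds use a \emph{minimum-distance estimator}, in the following sense. Let $\theta\mapsto\Psi_\theta$ map the model class into a separable normed space, and let $\hat\Psi$ be an estimator of $\Psi_\theta$. Fix a sequence in the class whose images are dense in the image of the class. Let $\hat\theta$ be its first member that minimizes $\|\Psi_{\hat\theta}-\hat\Psi\|$ to within $1/T$, and let $\hat\rho$ be the spectral radius under $\hat\theta$. Then $\hat\rho$ is measurable, and
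\begin{equation}\label{mindist}
\|\Psi_{\hat\theta}-\Psi_\theta\|\leq2\|\hat\Psi-\Psi_\theta\|+1/T .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}(i)]
Take $\Psi_\theta=(g,F\circ g)$ with the supremum norm on $[1,2]$. We show that any $\theta,\tilde\theta\in\mathcal C$ satisfy
\begin{equation}\label{modulus}
|\rho-\tilde\rho|\leq\exp(C\ell_T)\,(\epsilon+T^{-1/2})^{1/(2K-1)},\qquad\text{where }\epsilon=\|\Psi_\theta-\Psi_{\tilde\theta}\|.
\end{equation}
The claim then follows from \eqref{mindist}, Proposition~\ref{transforms} and Jensen's inequality. We may assume $\rho\geq\tilde\rho$.

\emph{Step 1: Extrapolation}. By Lemma~\ref{spectral}(iv), $\tilde F$ is Lipschitz on $[0,1]$ with constant $C$. Hence $|F-\tilde F|\leq C\epsilon$ on the interval $J=g([1,2])\subset[0,1]$, whose length is at least $c$ by \eqref{slope}. By (D1) and (D2), the function
\[
G=D\tilde D\,(F-\tilde F)
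\]
is entire, with $|G(z)|\leq C\exp(C_W^2|z|^2)$ everywhere and $|G|\leq C\epsilon$ on $J$.

Let $k=\lceil2\ell_T\rceil$, so that $k^{-k/2}\leq T^{-1/2}$. Let $G_k$ be the Taylor polynomial of $G$ of degree $k$. Cauchy's estimates on the circle of radius $2R\sqrt k$ give $|G-G_k|\leq C^kk^{-k/2}$ for $|z|\leq R$. By Bernstein's lemma, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^k$ on $\mathbb C$. Applying this to $G_k$, after mapping $J$ affinely onto $[-1,1]$, we obtain a constant $C_1\geq1$ such that
\[
\sup_{|z|\leq R}|G(z)|\leq\eta:=C_1^k(\epsilon+T^{-1/2}).
\]

\emph{Step 2: Comparison of coefficients}. Let $n\geq2$. We apply Cauchy's formula to $F-\tilde F=G/(D\tilde D)$ on the circle $|z|=(1-1/n)/\rho$. By Lemma~\ref{spectral}(ii),
\[
|m_n-\tilde m_n|\leq C\eta\rho^n\int_0^{2\pi}\prod_{j\in[2K]}|1-w_je^{\mathrm i\phi}|^{-1}\dd\phi
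\]
for some complex numbers $w_j$ with $|w_j|\leq1-1/n$. Bound all but two factors by $n$. For the last two, use Cauchy--Schwarz and $\int_0^{2\pi}|1-w_je^{\mathrm i\phi}|^{-2}\dd\phi=2\pi/(1-|w_j|^2)\leq2\pi n$. This gives $|m_n-\tilde m_n|\leq C\eta n^{2K-1}\rho^n$.

\emph{Step 3: Conclusion}. Combining Step 2 with both bounds in Lemma~\ref{spectral}(iv), we find
\[
c\leq C\eta n^{2K-1}+Cn^K(\tilde\rho/\rho)^n,\qquad n\geq2 .
\]
Choose $n=\lfloor c_2\eta^{-1/(2K-1)}\rfloor$, with $c_2\in(0,1]$ so small that the first term on the right is at most $c/2$. Note that $n\leq\sqrt T$. If $n\geq2$, then
\[
\rho-\tilde\rho\leq\log(\rho/\tilde\rho)\leq C\frac{\log n}n\leq C\eta^{1/(2K-1)}\log T .
\]
If $n<2$, then $\eta$ is bounded below by a constant and the final bound is trivial. This proves \eqref{modulus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(ii)]
We construct two block-diagonal models on $[0,1)$ whose cluster-size laws differ by a divided difference of high order. We then hide the blocks by a random rearrangement of space. Any admissible $h$ may be used.

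\emph{Step 1: Nodes and weights}. Fix $a\in(\underline\rho/C_W,1/K)$, which is possible because $C_W/\underline\rho>K$. Let $\nu_0=(\underline\nu+\overline\nu)/2$. For $\eta\in(0,1)$, $j\in[K]$ and $i\in[2K]$, put
\[
\tau_{2j-1}=j,\qquad\tau_{2j}=j+\eta\prod_{j'\in[K]\setminus\{j\}}(j-j')^{-2},\qquad\omega_i=\eta\prod_{i'\in[2K]\setminus\{i\}}(\tau_i-\tau_{i'})^{-1}.
\]
As $\eta\downarrow0$, we have $\omega_i\to(-1)^i$. Fix $\eta$ such that $(-1)^i\omega_i\nu_0\in(\underline\nu,\overline\nu)$ for all $i$.

Let $r(\cdot)$ be the inverse of $r\mapsto re^{-r}$ on $(0,1)$. It satisfies $r(v)\leq ev$ and $r'\geq1$. Put $v_0=\underline\rho e^{-\underline\rho}<1/e$. Fix $v_*>v_0$ with $ev_*^2<v_0$, and set
\[
q=v_0/v_*<1,\qquad k=\lfloor\ell_T/8\rfloor,\qquad\delta=(Tq^k)^{-1/(4K-2)},\qquad\sigma=(1-Ka)C_W/e .
\]
Let $\mathcal V$ consist of the nodes $v_i=v_0+\delta\tau_i$, $i\in[2K]$, and $u_l=\sigma l/k^2$, $l\in[k]$. For $v\in\mathcal V$, define
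\[
\gamma(v)=\kappa\prod_{v'\in\mathcal V\setminus\{v\}}(v-v')^{-1},\qquad\text{where }\kappa=a\nu_0e^{-\underline\rho}\eta\,\delta^{2K-1}\prod_{l\in[k]}(v_0-u_l).
\]
Since $k\delta\to0$ and $k^{2k}\leq T^{1/4}$, we have, as $T\to\infty$,
\begin{equation}\label{weights}
\gamma(v_i)\to a\nu_0e^{-\underline\rho}\omega_i,\qquad\max_{l\in[k]}|\gamma(u_l)|\leq C\delta^{2K-1}(k^2/\sigma)^k\leq T^{-1/4+o(1)}.
\end{equation}

\emph{Step 2: The two models}. Divide $[0,1)$ into $K$ large blocks of length $a$ and $k$ small blocks of length $a'=(1-Ka)/k$. In model $\iota\in\{0,1\}$, the graphon vanishes between different blocks. Within the blocks, we set
\begin{align*}
&\text{large block }j:&W_\iota&=r(v_{2j-1+\iota})/a,&\nu_\iota&=|\gamma(v_{2j-1+\iota})|\,e^{r(v_{2j-1+\iota})}/a;\\
&\text{small block }l:&W_\iota&=r(u_l)/a',&\nu_\iota&=\tfrac12(\underline\nu+\overline\nu)+\iota\,\gamma(u_l)e^{r(u_l)}/a'.
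\end{align*}
By \eqref{weights} and the choices of $a$, $\eta$ and $\sigma$, both models satisfy Assumption~\ref{ass1} for large $T$. Their spectral radii are $\rho_\iota=r(v_{2K-1+\iota})$, so that
\begin{equation}\label{separation}
\rho_1-\rho_0\geq c\delta\geq T^{-1/(4K-2)}\exp(c\ell_T).
\end{equation}

\emph{Step 3: The event times}. In a block with offspring mean $r$, a cluster is a Poisson Galton--Watson tree with independent delays of density $h$. A given tree with $n$ vertices has probability $r^{n-1}e^{-rn}$ times a factor free of $r$. Hence the law of the tree given its size does not depend on $r$. The size has the Borel law $\frac{n^{n-1}}{n!}e^{-r}(re^{-r})^{n-1}$.

Consequently, the event times in both models are obtained by the same randomization from the Poisson process of pairs (immigration time, cluster size) on $[0,T]\times\mathbb N$. Let $\Lambda_\iota(n)$ be the rate of clusters of size $n$. Since $\gamma(v_i)$ has sign $(-1)^i$, the residue theorem gives
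\[
\Lambda_1(n)-\Lambda_0(n)=\frac{n^{n-1}}{n!}\sum_{v\in\mathcal V}\gamma(v)v^{n-1}=\frac{n^{n-1}}{n!}\,\frac{\kappa}{2\pi\mathrm i}\oint_{|z|=v_*}\frac{z^{n-1}}{\prod_{v\in\mathcal V}(z-v)}\dd z .
\]
As $(v_0-u_l)/(v_*-u_l)\leq q$, the modulus of this expression is at most $C\frac{n^{n-1}}{n!}\delta^{2K-1}q^kv_*^n$. Any one large block gives $\Lambda_0(n)\geq c\frac{n^{n-1}}{n!}v_0^n$. Using $n^{n-1}/n!\leq e^n$, we see that the Kullback--Leibler divergence between the two Poisson processes is at most
\[
T\sum_{n\geq1}\frac{(\Lambda_1(n)-\Lambda_0(n))^2}{\Lambda_0(n)}\leq CT\delta^{4K-2}q^{2k}\sum_{n\geq1}\Big(\frac{ev_*^2}{v_0}\Big)^n\leq Cq^k\to0 .
\]
For large $T$, the two laws of the event times are therefore within total variation distance $1/4$.

\emph{Step 4: The locations}. Divide $\X$ into $m$ equal slabs according to the first coordinate $x^{(1)}$. Let $\upsilon_1,\ldots,\upsilon_m$ be independent and uniform on $[0,1)$. On slab $j$, put $\phi(x)=mx^{(1)}+\upsilon_j\bmod1$. The map $\phi:\X\to[0,1)$ preserves measure. Hence $(\nu_\iota\circ\phi,W_\iota(\phi(\cdot),\phi(\cdot)),h)$ belongs to $\mathcal C$ and has spectral radius $\rho_\iota$. This defines two priors on $\mathcal C$.

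The rearranged process can be generated from model $\iota$ as follows. For an event at $y\in[0,1)$, choose a slab uniformly, take the value of $x^{(1)}$ in that slab for which $\phi(x)=y$, and choose the other coordinates uniformly. Events in distinct slabs use distinct shifts $\upsilon_j$. Under either prior, the locations can thus be coupled with i.i.d.\ uniform points, independent of the times, so that the two agree unless a slab is chosen twice. For fixed $T$, this has probability at most $1/8$ once $m$ is large.

The two mixture laws of the full data are then within total variation distance $1/2$. By Le Cam's inequality, $\mathcal R_T(\mathcal C)\geq(\rho_1-\rho_0)/4$, and \eqref{separation} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(i)]
We take a Schur complement to obtain an $M\times M$ matrix function that determines $\rho$ exactly. This function is very close to a polynomial of bounded degree, so finitely many of its values suffice. We estimate these values from the cycles.

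\emph{Step 1: Reduction to a matrix}. Let $M$ be the largest admissible value with $M\leq T^{1/4}$. Define $Pf=\int_{I_l}f\nu/\int_{I_l}\nu$ on $I_l$, and $Q=I-P$. Then $P$ is a projection of $L^2(\X)$ onto the step functions, of norm at most $C$. We represent operators on the step functions by matrices in the basis $(\mathbf 1_{I_k})_{k\in[M]}$, so that $\|\cdot\|_\HS$ is the Frobenius norm. Since $Q$ annihilates step functions, Assumption~\ref{ass2} gives $\|QA\|_\HS\leq CM^{-\alpha}$.

For $|z|\leq R$ and large $T$, the operator $I-zQA$ is therefore invertible, and
\begin{equation}\label{factor}
I-zA=(I-H_z)(I-zQA),\qquad H_z=zPA(I-zQA)^{-1}=\sum_{j\geq0}z^{j+1}PA(QA)^j .
\end{equation}
The range of $H_z$ consists of step functions, and $\|H_z\|_\HS\leq C$. Let $\Gamma(z)$ be the restriction of $H_z$ to the step functions, and put
\[
\Psi_\theta(z)=\dett(I-\Gamma(z))=\dett(I-H_z),\qquad z\in[0,R].
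\]
By \eqref{factor}, (D1) and (D3), $D(z)$ equals $\Psi_\theta(z)$ times a nonzero factor of modulus at most $C$. Hence $\Psi_\theta(1/\rho)=0$ and $|\Psi_\theta|\geq c|D|$. If $\theta,\tilde\theta\in\mathcal C_\alpha$ and $\rho\geq\tilde\rho$, Lemma~\ref{spectral}(ii) now gives
\begin{equation}\label{modulus2}
\sup_{[0,R]}|\Psi_\theta-\Psi_{\tilde\theta}|\geq|\Psi_{\tilde\theta}(1/\rho)|\geq c(1-\tilde\rho/\rho)^K\geq c|\rho-\tilde\rho|^K .
\end{equation}

\emph{Step 2: Interpolation}. Let $q=\lceil2/\alpha\rceil$. By \eqref{factor}, on $|z|\leq R$ the function $\Gamma$ differs from a matrix polynomial of degree $q$ by at most $CM^{-\alpha q}\leq CT^{-1/2}$ in Frobenius norm. Put $s_i=1+i/q$ and $z_i=g(s_i)$ for $0\leq i\leq q$. By \eqref{slope}, these nodes are at distance at least $c$ from each other. The Lagrange interpolant $\Gamma^\circ$ of $\Gamma$ at these nodes is therefore also within $CT^{-1/2}$ of $\Gamma$. By (D1) and Cauchy's estimate, $H\mapsto\dett(I-H)$ is Lipschitz on Hilbert--Schmidt balls, with a constant that does not depend on the dimension. Hence
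\begin{equation}\label{bias}
\sup_{z\in[0,R]}|\dett(I-\Gamma^\circ(z))-\Psi_\theta(z)|\leq CT^{-1/2}.
\end{equation}

\emph{Step 3: Expression through cycle means}. Since $PQ=0$, we have $P(I-zQA)^{-1}=P$. By \eqref{factor}, the restriction of $P(I-z_iA)^{-1}$ to the step functions is thus $(I-\Gamma(z_i))^{-1}$. Write $\E_l=\E[\,\cdot\mid X\in I_l]$ and note that $\E_lf(X)$ is the value of $Pf$ on $I_l$. Then \eqref{id1} and \eqref{id2} give
\begin{equation}\label{matrixid}
(I-\Gamma(z_i))^{-1}=\mathbf B_i-\mathbf a_i\mathbf b_i^\top/d_i,
\end{equation}
where, for $k,l\in[M]$,
\begin{align*}
(\mathbf B_i)_{lk}&=\E_lB_{s_i}(\mathbf 1_{I_k}),&(\mathbf a_i)_l&=M^{-1/2}(1-\E_le^{-s_iU}),\\
(\mathbf b_i)_k&=M^{1/2}\,\E[e^{-s_iS}B_{s_i}(\mathbf 1_{I_k})],&d_i&=1-\E e^{-s_iL}.
\end{align*}
Collect $(z_i,\mathbf B_i,\mathbf a_i,\mathbf b_i,d_i)_{0\leq i\leq q}$ into a vector $\mathbf v$ of dimension at most $CM^2$, and write $|\cdot|$ for the Euclidean norm. Equation \eqref{matrixid} and the Lagrange formula express $\dett(I-\Gamma^\circ(z))$ as $\Phi(\mathbf v,z)$, for an explicit function $\Phi$ that does not depend on $\theta$.

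We claim that there is a constant $r_0>0$ such that $\Phi$ is holomorphic and bounded by $C$ on the complex domain $\{|\mathbf v'-\mathbf v|<2r_0\}\times\{|z|<3R\}$. To see this, note that $|\mathbf a_i|\leq1$ and $d_i\geq1-e^{-b}$. Lemma~\ref{cycles}(ii) implies
\begin{equation}\label{Bmoment}
\E B_{s_i}(f)^2\leq C\|f\|_{L^2}^2 .
\end{equation}
Applied to $f=M^{1/2}\sum_ku_k\mathbf 1_{I_k}$, which has norm $|u|$, this shows that $|\mathbf b_i|\leq C$. For small $r_0$, moving $\mathbf v$ by at most $2r_0$ therefore moves the right-hand side of \eqref{matrixid} by at most $Cr_0$ in Frobenius norm. Its inverse $I-\Gamma(z_i)$ has operator norm at most $C$. So the perturbed matrix remains invertible, and its inverse also moves by at most $Cr_0$ in Frobenius norm. The nodes remain separated. The perturbed interpolant thus has Frobenius norm at most $C$ on $|z|<3R$, and (D1) proves the claim.

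\emph{Step 4: Estimation of $\mathbf v$}. We estimate $z_i$ by $\hat g(s_i)$, and $\mathbf b_i,d_i$ by means over the first $n_T$ cycles. We estimate row $l$ of $\mathbf B_i$, and $(\mathbf a_i)_l$, by means over the first
\[
n'=\lfloor n_T\underline\nu/(2\overline\nu M)\rfloor\geq cT/M
\]
cycles whose first event lies in $I_l$. These $M$ subsamples are independent i.i.d.\ samples. By Chernoff's bound, they all lie among the first $n_T$ cycles, except with probability at most $Me^{-cT/M}$. In that exceptional case we return $\underline\rho$, at a negligible cost. We show that the error $\mathbf e=\hat{\mathbf v}-\mathbf v$ satisfies
\begin{equation}\label{isotropic}
\E|u^\top\mathbf e|^2\leq C|u|^2/T\qquad\text{for every deterministic vector }u.
\end{equation}

We may take $u$ real. As the number of blocks in $\mathbf v$ is bounded, we may also treat one block at a time. For $z_i$, use Proposition~\ref{transforms}. For $d_i$, use boundedness, and for $\mathbf b_i$, use \eqref{Bmoment}. For $\mathbf a_i$, independence of the subsamples gives the bound $|u|^2/(Mn')$. For $\mathbf B_i$, put $f_l=\sum_ku_{lk}\mathbf 1_{I_k}$. Given $X\in I_l$, the value $f_l(X)$ is deterministic. By Lemma~\ref{cycles}(ii), the conditional variance of $B_{s_i}(f_l)$ is therefore at most $C\|f_l\|_{L^2}^2=CM^{-1}\sum_ku_{lk}^2$. Summing over the independent rows gives the bound $C|u|^2/(Mn')$. This proves \eqref{isotropic}. In particular,
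\[
\E|\mathbf e|^2\leq CM^2/T\leq CT^{-1/2},\qquad\PP(|\mathbf e|>r_0)\leq CT^{-1/2}.
\]

\emph{Step 5: Combining the bounds}. Put $\hat\Psi=\Phi(\hat{\mathbf v},\cdot)$ if this is defined, and $\hat\Psi=0$ otherwise. Let $\nabla$ be the gradient in the first argument. By Step 3 and Cauchy's estimates on complex lines, we have $|\nabla\Phi(\mathbf v,z)|\leq C$ for $|z|\leq2R$. For the same reason, on the event $|\mathbf e|\leq r_0$,
\[
|\hat\Psi(z)-\Phi(\mathbf v,z)-\nabla\Phi(\mathbf v,z)^\top\mathbf e|\leq C|\mathbf e|^2 .
\]
The linear term is holomorphic in $z$. Its supremum over $[0,R]$ is thus at most twice its mean modulus on the circle $|z|=2R$. By \eqref{isotropic}, the latter has expectation at most $CT^{-1/2}$. Together with \eqref{bias}, this yields
\[
\E\Big[\sup_{[0,R]}|\hat\Psi-\Psi_\theta|;\ |\mathbf e|\leq r_0\Big]\leq CT^{-1/2}.
\]
Let $\hat\rho$ be the minimum-distance estimator over $\mathcal C_\alpha$. By \eqref{mindist}, \eqref{modulus2} and Jensen's inequality,
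\[
\E|\hat\rho-\rho|\leq CT^{-1/(2K)}+\PP(|\mathbf e|>r_0)\leq CT^{-1/(2K)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}(ii)]
We perturb a Jordan block. Fix a dyadic rational $a\in(\underline\rho/C_W,1/K)$, and let $J_j=\{x:(j-1)a\leq x^{(1)}<ja\}$ for $j\in[K]$. With $\kappa=\min\{\underline\rho,(1-\underline\rho)/2\}$, put
\[
W^\epsilon=\frac1a\Big(\underline\rho\sum_{j\in[K]}\mathbf 1_{J_j\times J_j}+\kappa\sum_{j\in[K-1]}\mathbf 1_{J_{j+1}\times J_j}+\epsilon\,\mathbf 1_{J_1\times J_K}\Big).
\]
Take $\nu\equiv\underline\nu$ and any admissible $h$. The nonzero eigenvalues solve $(\xi-\underline\rho)^K=\kappa^{K-1}\epsilon$, so the spectral radius is $\underline\rho+(\kappa^{K-1}\epsilon)^{1/K}$. Assumption~\ref{ass1} holds for small $\epsilon\geq0$. These graphons are step functions at a fixed dyadic level $M_0$, so Assumption~\ref{ass2} holds once $C_A\geq C_WM_0^\alpha$.

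On any trajectory, the corresponding intensities satisfy $\lambda^0\geq\underline\nu$ and $|\lambda^\epsilon(t,x)-\lambda^0(t,x)|\leq C\epsilon N([t-b,t]\times\X)$. By the likelihood formula for point processes and Lemma~\ref{cycles}(i), the Kullback--Leibler divergence between the two laws is
\[
\E_\epsilon\int_{(0,T)\times\X}\Big(\lambda^\epsilon\log\frac{\lambda^\epsilon}{\lambda^0}-\lambda^\epsilon+\lambda^0\Big)\dd t\dd x\leq\E_\epsilon\int_{(0,T)\times\X}\frac{(\lambda^\epsilon-\lambda^0)^2}{\lambda^0}\dd t\dd x\leq CT\epsilon^2 .
\]
Take $\epsilon=cT^{-1/2}$ with $c$ small. The inequalities of Pinsker and Le Cam then give $\mathcal R_T(\mathcal C_\alpha)\geq cT^{-1/(2K)}$.
\end{proof}

\end{document}
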